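# A Simplex Algorithm for Convex Programming with a Polynomial Expected Number of Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal simplex algorithm is given for minimizing a linear function over a convex body in $R^n$ subject to $m$ linear equations, when the equations have a solution in the interior of the body. The tableau has $m+1$ rows, its columns are random points of the body, and the pivot rule is the classical parametric one. Accuracy $\epsilon$ is reached in an expected number of pivots that is $O(m^6\sqrt n)$ times a factor logarithmic in $n$, in $1/\epsilon$ and in the condition of the constraints. Columns are generated on demand by an oracle for exponential densities on the body; we count pivots and oracle calls, not bit operations. As an application, a monotropic piecewise quadratic program with rational data and finite bounds is solved exactly by $O(m^6\sqrt n\,L)$ expected pivots and one active-set pass. Here $L$ is the input length of its longest quadratic subproblem. The number of pieces does not otherwise enter.

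**Key words:** Column Generation, Convex Programming, Log-concave Measures, Piecewise Quadratic Programming, Randomized Algorithms, Simplex Methods.

**Abbreviated title:** Simplex algorithm for convex programming

## 1. Introduction

Rockafellar and Sun [18] extended the simplex methods of convex programming to monotropic piecewise quadratic programming (PQP). In their experiments the work grew only mildly with the number of pieces, but what they proved was finite termination. Piecewise quadratic functions can approximate any convex function, so their observation leads to a broader question. Can the number of pivots of a simplex method be bounded without regard to the complexity of the convex data? In this paper we show that it can, and that separability is not needed.

The problem we treat is

$$\text{(CP)}\quad\begin{cases}\text{minimize} & c\cdot x\\ \text{subject to} & Ax=b,\quad x\in K,\end{cases}$$

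where $A\in R^{m\times n}$ and $K\subset R^n$ is a compact convex set with nonempty interior. We assume that $b$ is interior to $A(K)$, and that $c$ and the rows of $A$ are linearly independent. Nonlinear convex objectives and constraints can be absorbed into $K$. For PQP, $K$ is a product of planar epigraphs. For semidefinite programming, it is a bounded part of the semidefinite cone.

The classical simplex approach to (CP) is Dantzig's generalized programming [7], in which each point of $K$ supplies a column to a linear program with $m+1$ rows. With the usual choice of columns this is dual to Kelley's cutting plane method, which can need exponentially many iterations [17, Section 3.3.2]. For columns sampled in advance, Akchen and Mišić [2] obtain an error term of order one over the square root of the sample size.

For explicitly given linear programs more is known. Kelner and Spielman [12] have a randomized polynomial simplex algorithm, which repeatedly perturbs and rescales an auxiliary polyhedron. Kaibel and Kukharenko [10] construct extended formulations with short edge paths. The recent strongly polynomial algorithms (see [15] and the references there) are not simplex methods. We know of no earlier simplex method for (CP) with a pivot bound polynomial in the dimensions and in $\log(1/\epsilon)$.

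Our idea is to draw an infinite sequence of random points of $K$ and to give the $i$-th point an auxiliary cost of about $\log i$. The parametric rule of Gass and Saaty [9] then passes from the auxiliary cost to the true one. Neither the points nor the auxiliary costs depend on $A$, $b$ or $c$. The method takes no Newton steps and does no rescaling. The extra columns matter, since on a prescribed polytope the parametric rule can be exponential for every auxiliary cost [3].

Three ingredients of the analysis are borrowed. Counting parametric pivots by an integral over bases, and starting one dimension at a time, go back to Borgwardt [4]. The fact that the minimizer over such a random sequence has an exponential density is the continuous "Gumbel-max" principle [16]. The same densities, and the factor $\sqrt n$, occur in simulated annealing and in the entropic barrier method [1][6][11]. The main new step is Proposition (3.4.1), which shows that the optimal basis is well conditioned on average, whatever $K$ and $A$ may be.

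Section 2 presents the algorithm and the main theorem, and Section 3 proves the theorem. Section 4 deals with the initial basis and the generation of columns. Section 5 returns to PQP.

## 2. Framework of the Algorithm

Throughout, $N=m+1$, so that $N\le n$. The case $m=0$ is allowed. We put
$$\Omega=\max_K c\cdot x-\min_K c\cdot x .$$
The letter $C$ denotes absolute constants, not always the same.

**Definition (2.1).** Let $x^1,x^2,\dots$ be independent, each the centroid of three independent uniform points of $K$. Independently of them, let $e^{h_1}<e^{h_2}<\cdots$ be the arrival times of a Poisson process of rate one. The $i$-th *column* consists of the *height* $h_i$ and the vector
$$\xi_i=(y_i,\gamma_i)=(Ax^i-b,\ c\cdot x^i)\in R^N .$$
For $t\ge0$ the *master program* is

$$\text{M}(t)\quad\begin{cases}\text{minimize} & \sum_i\lambda_i(h_i+t\gamma_i)\\ \text{subject to} & \sum_i\lambda_iy_i=0,\quad \sum_i\lambda_i=1,\quad\lambda\ge0,\end{cases}$$

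where only finitely many $\lambda_i$ are nonzero.

A feasible $\lambda$ gives the feasible solution $x=\sum\lambda_ix^i$ of (CP). A *basis* is a set of $N$ columns with affinely independent $y_i$. It is feasible if $0$ lies in the convex hull of these $y_i$. Its multipliers $(z,\pi)\in R\times R^m$ solve the equations $z+\pi\cdot y_i=h_i+t\gamma_i$ for the basic columns.

The reduced cost of a column is $h+t\gamma-z-\pi\cdot y$. For a fixed basis it is affine in $t$, with slope
$$r(\xi)=\gamma-\zeta-w\cdot y, \tag{1}$$
where $\zeta\in R$ and $w\in R^m$ are determined by requiring $r=0$ on the basis.

**Algorithm (2.2).** A final parameter value $T$ is given.

Step 0. Find the optimal basis of M$(0)$ and set $t=0$.

Step 1. Increase $t$ until some nonbasic reduced cost falls to zero. If $T$ is reached first, stop.

Step 2. Bring that column into the basis, remove a column by the ordinary ratio test, and go to Step 1.

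*Justification of the algorithm.* Almost surely, some finite set of the $y_i$ has $0$ in the interior of its convex hull. Restrict the master program to the finitely many columns of height at most $H$, with $H$ large enough to include this set. Its optimal values, and hence its optimal multipliers, are bounded uniformly in $H$ and in $t\le T$. For large $H$ every omitted column therefore has positive reduced cost. So on $[0,T]$ the master program is in effect a finite linear program.

The pairs $(\xi_i,h_i)$ have joint densities. Hence, almost surely, no basic solution is degenerate, no two nonbasic reduced costs of a basis vanish at the same $t$, and none vanishes at a prescribed $t$. The algorithm is thus well defined and finite, and it keeps an optimal basis of M$(t)$. An entering column has $r<0$, so each pivot strictly decreases $c\cdot x$.

(Q.E.D.)

Let $x(t)$ and $\pi(t)$ be the solution and the multiplier at parameter $t>0$. By weak duality,
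$$d(t)=\min_{x\in K}\{c\cdot x-\pi(t)\cdot(Ax-b)/t\}$$
is a lower bound for the optimal value of (CP).

**Theorem (2.3).** Let $\nu(T)$ be the number of pivots made in Step 2 of Algorithm (2.2). For every problem (CP) satisfying the assumptions of Section 1, and every $T>0$,

(a) $E\,\nu(T)\le C\,(m+1)^5\sqrt n\,\log(2+T\Omega)$;

(b) $E\,[c\cdot x(T)-d(T)]\le C\,n^{3/2}/T$.

## 3. Counting the Pivots

### 3.1 Log-concave Densities

Affine images of log-concave distributions are log-concave. We also use the following published facts.

(F1) If a real random variable $X$ has a log-concave density, then
$$E\exp\frac{|X|}{C\,E|X|}\le2,\qquad \Pr\{|X|\le\theta E|X|\}\le C\theta\quad(\theta>0).$$
These are the inequalities of Borell and Latała [5][14]. The second gives $E|X|^{-3/4}\le C(E|X|)^{-3/4}$.

(F2) If in addition $EX=0$, then $\Pr\{X\ge0\}\ge1/e$ (Grünbaum; see [5]).

(F3) If a random vector in $R^q$ has density proportional to $e^{-g}$, with $g$ convex and possibly taking the value $+\infty$, then $Eg-\inf g\le q$ and $\operatorname{Var}g\le q$ [8].

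(F4) For probability measures $Q$ and $P$ with relative entropy $\mathrm{KL}(Q\|P)=E_Q\log(dQ/dP)$, one has $E_Qg\le \mathrm{KL}(Q\|P)+\log E_Pe^g$. This follows from Jensen's inequality.

**Proposition (3.1.1).** Let $p$ be a continuous log-concave density on $R^N$ with compact support, and let $\ell=\log(\max p/p)$. Then
$$\int_{p>0} e^{\ell/2}p\le2^N. \tag{2}$$
Moreover, every affine function $a$ and every point $\xi$ with $p(\xi)>0$ satisfy
$$|a(\xi)|\le C\,(N+\ell(\xi))\int|a|\,p. \tag{3}$$

*Proof.* If $\bar\xi$ maximizes $p$, then $p((\xi+\bar\xi)/2)\ge e^{\ell(\xi)/2}p(\xi)$. Integration over $\xi$ gives (2).

For (3) we may take $a$ nonconstant with $\int|a|p=1$. The set $S=\{|a|\le2\}$ has probability at least $1/2$. Since $p((\xi+\eta)/2)\ge e^{-\ell(\xi)/2}p(\eta)$ for all $\eta$, the set $(\xi+S)/2$ has probability at least $2^{-N-1}e^{-\ell(\xi)/2}$. On this set $|a|\ge|a(\xi)|/2-1$. By (F1) its probability is therefore at most $2\exp(-(|a(\xi)|/2-1)/C)$. Comparison of the two bounds gives (3).

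(Q.E.D.)

### 3.2 The Distribution of the Optimal Basis

Let $\mu$ be the density of $\xi_1$ on $R^N$. It is log-concave with compact support, and it is continuous because it is a convolution of bounded densities. The columns form a Poisson process with intensity $\mu(\xi)e^h\,d\xi\,dh$.

Fix $t$ and define
$$\varphi(\pi)=\log\int e^{\pi\cdot y-t\gamma}\mu(\xi)\,d\xi,\qquad p_\pi(\xi)=e^{\pi\cdot y-t\gamma-\varphi(\pi)}\mu(\xi).$$
For multipliers $(z,\pi)$, the region of negative reduced cost has total intensity
$$\Lambda=e^{z+\varphi(\pi)}.$$
On $N$-tuples $(\xi_0,\dots,\xi_m)$ introduce the finite measure
$$W_\pi=D\cdot\mathbf 1\big[0\in\operatorname{conv}(y_0,\dots,y_m)\big]\prod_{i=0}^mp_\pi(\xi_i)\,d\xi_i,$$
where $D=|\det(y_1-y_0,\dots,y_m-y_0)|$.

**Proposition (3.2.1).** (a) List the optimal basis of M$(t)$ in random order. Its $\Lambda$ has the gamma distribution of shape $N$ and is independent of $(\pi,\xi_0,\dots,\xi_m)$. Given $\pi$, the law of $(\xi_0,\dots,\xi_m)$ is proportional to $W_\pi$.

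(b) For every measurable $G\ge0$,
$$E\sum_{\text{pivots in }(0,T]}G(\Lambda)=E[\Lambda G(\Lambda)]\int_0^TE\Big[\int r^-p_\pi\Big]\,dt. \tag{4}$$
On the right, $\Lambda$ is gamma of shape $N$, $r^-=\max(-r,0)$, and $r$ and $\pi$ belong to the optimal basis of M$(t)$.

*Proof.* We use the multivariate Mecke formula [13, Chapter 4]. It says that the expected sum of a nonnegative function over ordered tuples of distinct Poisson points is obtained by integrating the tuple against the product intensity, with the remaining points replaced by an independent copy of the process.

A feasible tuple is optimal when no other column has negative reduced cost. This has probability $e^{-\Lambda}$. The law of the optimal basis is therefore
$$\frac1{N!}\,\mathbf 1[0\in\operatorname{conv}(y_0,\dots,y_m)]\;e^{-\Lambda}\prod_i\mu(\xi_i)e^{h_i}\,d\xi_i\,dh_i .$$
Substitute $h_i=z+\pi\cdot y_i-t\gamma_i$. The Jacobian is $D$, we have $\mu(\xi_i)e^{h_i}=\Lambda p_\pi(\xi_i)$, and $dz=d\Lambda/\Lambda$ for fixed $\pi$. The law becomes
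$$\frac1{N!}\,\Lambda^{N-1}e^{-\Lambda}\,d\Lambda\;d\pi\;W_\pi, \tag{5}$$
which proves (a).

A pivot is a basis together with a further column $(\xi',h')$ such that $r(\xi')<0$ and, at some $t\le T$, the basis is optimal and the further column has reduced cost zero. Apply the Mecke formula to these $N+1$ columns, and replace their heights by the variables $(z,\pi,t)$. By (1), the Jacobian is now $D\,|r(\xi')|$. The result is (5) multiplied by $\Lambda\,p_\pi(\xi')\,r^-(\xi')\,d\xi'\,dt$. This gives (4).

(Q.E.D.)

### 3.3 The Location of the Multipliers

Since $b$ is interior to $A(K)$, the function $\varphi$ attains its minimum at some $\pi_0$. Put
$$s=\varphi(\pi)-\varphi(\pi_0)\ge0 .$$

**Proposition (3.3.1).** The optimal multiplier of M$(t)$ satisfies $E\,e^{s/2}\le2\sqrt N$.

*Proof.* Let $z_0=\min_i(h_i+t\gamma_i-\pi_0\cdot y_i)$, the minimum being over all columns. For real $\theta$ we have $\Pr\{z_0>\theta\}=\exp(-e^{\theta+\varphi(\pi_0)})$. Thus $V=e^{z_0+\varphi(\pi_0)}$ is exponential with mean one.

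The optimal value of M$(t)$ is $z$, and $z\ge z_0$ by weak duality. Hence $\Lambda e^{-s}\ge V$. Since $\Lambda$ and $\pi$ are independent,
$$E\,e^{s/2}\cdot E\Lambda^{-1/2}\le EV^{-1/2}<2 .$$
Finally, $E\Lambda^{-1/2}\ge N^{-1/2}$ by Jensen's inequality.

(Q.E.D.)

Until the end of Section 3.4 we fix $\pi$ and $t>0$, and write $p=p_\pi$ and $\ell=\log(\max p/p)$. The mean of $p_{\pi_0}$ has the form $\xi_*=(0,\gamma_*)$, because $\nabla\varphi(\pi_0)=0$. Define a norm on $R^N$, its dual unit ball, and a scale for the objective:
$$\|a\|=\int|a\cdot(\xi-\xi_*)|\,p(\xi)\,d\xi,$$
$$Z=\{u:\ a\cdot u\le\|a\|\ \text{ for all }a\},\qquad \sigma=\min_{w\in R^m}\|(-w,1)\| .$$
The next proposition says that $\xi_*$ lies well inside the region where $p$ is large.

**Proposition (3.3.2).** Let $\ell_0=6(N+s)$ and $\kappa=Ce^{4s/9}$, with a suitable $C\ge1$. Then
$$\ell\le\ell_0\quad\text{on }\ \xi_*+Z/\kappa, \tag{6}$$
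$$\sigma\le C(1+s)\min\{\Omega,\sqrt n/t\}. \tag{7}$$

*Proof.* Regard $\xi$ as a function of the three points of $K$ whose centroid defines it. Let $P$ be the probability measure on $K^3$ with density proportional to $e^{\pi\cdot y-t\gamma}$. Let $Q$ be the corresponding measure for $\pi_0$. Under $P$ the vector $\xi$ has density $p$. Since $E_Qy=0$, we have $\mathrm{KL}(Q\|P)=s$.

Both measures are products of three equal log-concave factors, which we call $P_1$ and $Q_1$. Hence $\mathrm{KL}(Q_1\|P_1)=s/3$. This division by three is the reason for using centroids.

Let $a\ne0$ and $X=a\cdot(\xi-\xi_*)$. Write $X=(X_1+X_2+X_3)/3$, where $X_j$ is the same affine function evaluated at the $j$-th point. Each $X_j$ has mean zero under $Q$. Apply (F4) to $Q_1$, $P_1$ and the function $\frac34\log(E_P|X_1|/|X_1|)$. With (F1) this gives
$$\tfrac34\big(\log E_P|X_1|-E_Q\log|X_1|\big)\le s/3+C .$$
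By Jensen's inequality, $E_Q\log|X_1|\le\log E_Q|X_1|$ and $E_Q|X_1|\le3E_Q|X|$. Consequently
$$\|a\|=E_P|X|\le E_P|X_1|\le Ce^{4s/9}E_Q|X|. \tag{8}$$

Let $\xi_a$ be the mean of $\xi$ under $Q$ conditioned on $X\ge0$. By (8) and the choice of $\kappa$,
$$a\cdot(\xi_a-\xi_*)\ge\tfrac12E_Q|X|\ge\|a\|/\kappa .$$
From (F4) and (2) we get $E_Q\ell\le2(s+N)$. Since $\ell$ is convex and nonnegative, (F2) gives $\ell(\xi_a)\le e\,E_Q\ell\le\ell_0$. So the closed convex set $\{\ell\le\ell_0\}$ extends, in every direction $a$, at least as far as $\xi_*+Z/\kappa$ does. This proves (6).

For (7), the choice $w=0$ gives $\sigma\le\Omega$. Next let $g=t\gamma-\pi\cdot y$. By (F3) on $K^3$,
$$E_Pg-\min g\le3n,\qquad E_P|g-E_Pg|\le\sqrt{3n}. \tag{9}$$
Then (F1) and (F4) yield
$$|g(\xi_*)-E_Pg|\le E_Q|g-E_Pg|\le C\sqrt n\,(1+s).$$
The choice $w=\pi/t$ gives $t\sigma\le E_P|g-g(\xi_*)|\le C\sqrt n\,(1+s)$.

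(Q.E.D.)

### 3.4 The Size of the Reduced Costs

Let $E_\pi$ denote expectation under $W_\pi$, normalized to have mass one. The slope $r$ can be large if the basis is a thin simplex. We show that a thin simplex can be sheared into one of much larger volume that still contains the origin. Since $W_\pi$ favors large volume, thin simplices are then improbable.

**Proposition (3.4.1).** One has
$$E_\pi\max_i\ell(\xi_i)^2\le C\ell_0^2, \tag{10}$$
$$E_\pi\int|r|\,p\le C\,N^{3/2}\,\ell_0^2\,\kappa\,\sigma. \tag{11}$$

*Proof.* We use the following principle twice. If an injective map multiplies the measure $W_\pi$ locally by at least $J$, then $E_\pi J\le1$.

*Contraction of one vertex.* Replace one $\xi_i$ by $(\xi_i+\xi_*)/2$. This halves $y_i$, so the origin stays in the simplex. For a simplex containing the origin,
$$D=\sum_k|\det(y_j:\ j\ne k)| .$$
Hence $D$ is at worst halved. The volume element is multiplied by $2^{-N}$, and by (6) the factor $p(\xi_i)$ is multiplied by at least $e^{(\ell(\xi_i)-\ell_0)/2}$. Therefore
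$$E_\pi e^{\ell(\xi_i)/2}\le2^{N+1}e^{\ell_0/2}.$$
Summing over $i$ gives $E_\pi\exp(\frac12\max_i\ell(\xi_i))\le e^{\ell_0}$, which implies (10).

*Choice of the cost coordinate.* Replace the coordinate $\gamma$ by $\gamma-w_0\cdot y$, where $w_0$ attains the minimum defining $\sigma$. This change preserves volume, and the function $r$ still has the form (1). Now $\|(0,1)\|=\sigma$, and $\|(w,\alpha)\|\ge|\alpha|\sigma$ for all $w$ and $\alpha$. It follows that
$$\|(w,0)\|\le\|(w,\alpha)\|+|\alpha|\sigma\le2\|(w,\alpha)\|. \tag{12}$$
Put $\Gamma=\max_i|\gamma_i-\gamma_*|$. By (3) and (10),
$$E_\pi\Gamma^2\le C\ell_0^2\sigma^2. \tag{13}$$
Let $\lambda_0,\dots,\lambda_m$ be the barycentric coordinates of the origin. In (1) we then have $\zeta=\sum\lambda_i\gamma_i$, so $|r(\xi_*)|=|\gamma_*-\zeta|\le\Gamma$. Thus
$$\int|r|\,p\le\Gamma+\sigma+\|(w,0)\|. \tag{14}$$
If $m=0$ the proof is complete. Assume $m\ge1$.

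*The shear.* Put $v_i=y_i-y_0$ for $i=1,\dots,m$, so that $y_0=-\sum_{i\ge1}\lambda_iv_i$. In the variables $(\lambda_1,\dots,\lambda_m)$, $(v_1,\dots,v_m)$ and $(\gamma_0,\dots,\gamma_m)$,
$$W_\pi=(\det v)^2\prod_ip(\xi_i)\;d\lambda\,dv\,d\gamma .$$
Fix $u\in R^m$ with $(u,0)\in Z/\kappa$. Put $\delta=1/(N\ell_0)$ and $\beta_i=(\gamma_i-\zeta)/(2\Gamma)$. The numbers $\beta_i$ depend only on $\lambda$ and $\gamma$. They satisfy $|\beta_i|\le1$ and $\sum\lambda_i\beta_i=0$. For either sign, consider the map
$$\xi_i\ \mapsto\ (1-\delta)\xi_i+\delta\big(\xi_*\pm\beta_i(u,0)\big),\qquad i=0,\dots,m .$$
It keeps $\sum\lambda_iy_i=0$, so we may regard it as a map of $(\lambda,v,\gamma)$ that fixes $\lambda$. It affects the three factors of $W_\pi$ as follows.

First, it contracts $\gamma$ by the factor $1-\delta$. For fixed $(\lambda,\gamma)$, it contracts $v$ by the same factor and translates it. So it is injective and multiplies the volume element by $(1-\delta)^{m^2+m+1}$.

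Second, by convexity and (6), each $\ell(\xi_i)$ increases by at most $\delta\ell_0$. So $\prod p(\xi_i)$ is multiplied by at least $e^{-1}$.

Third, $\beta_i-\beta_0=w\cdot v_i/(2\Gamma)$. The new $v_i$ is therefore the image of the old one under the matrix $(1-\delta)I\pm\delta uw^T/(2\Gamma)$. So $\det v$ is multiplied by
$$(1-\delta)^m\Big(1\pm\frac{\delta\;w\cdot u}{2(1-\delta)\Gamma}\Big).$$

Since $\delta\le1/(6N^2)$, we have $(1-\delta)^{m^2+3m+1}\ge2/3$. Apply the principle to both signs and average. The result is
$$\frac2{3e}\,E_\pi\Big[1+\frac{\delta^2(w\cdot u)^2}{4\Gamma^2}\Big]\le1,\qquad\text{whence}\qquad E_\pi\frac{(w\cdot u)^2}{\Gamma^2}\le\frac{16}{\delta^2}. \tag{15}$$

*Summation over directions.* Let $Z_0\subset R^m$ be the dual unit ball of the norm $w\mapsto\|(w,0)\|$. By (12), $u\in Z_0$ implies $(u/2,0)\in Z$. John's theorem [5], applied to the smallest ellipsoid containing $Z_0$, gives points $u_k\in Z_0$ and weights $\omega_k\ge0$ of sum $m$ such that
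$$\|(w,0)\|^2\le\sum_k\omega_k(w\cdot u_k)^2\quad\text{for all }w .$$
These points and weights do not depend on the basis. Applying (15) to each $u_k/(2\kappa)$, we find
$$E_\pi\frac{\|(w,0)\|^2}{\Gamma^2}\le\frac{64\,m\kappa^2}{\delta^2}.$$
The Cauchy–Schwarz inequality and (13) now give $E_\pi\|(w,0)\|\le C\sqrt m\,N\ell_0^2\kappa\sigma$. Together with (13) and (14), this proves (11).

(Q.E.D.)

### 3.5 Proof of Theorem (2.3)

We have $\ell_0\le6N(1+s)$ and $(1+s)^3e^{4s/9}\le Ce^{s/2}$. So (7) and (11) give
$$E_\pi\int|r|\,p\le CN^{7/2}e^{s/2}\min\{\Omega,\sqrt n/t\}.$$
Average over $\pi$ by Propositions (3.2.1)(a) and (3.3.1). Then use (4) with $G=1$ and $E\Lambda=N$:
$$E\,\nu(T)\le CN^5\int_0^T\min\{\Omega,\sqrt n/t\}\,dt\le CN^5\sqrt n\,\log(2+T\Omega).$$
This is (a).

For (b), take $t=T$ and let $g=t\gamma-\pi\cdot y$ in the original coordinates. By (9), and by (3) applied to $g-E_Pg$,
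$$t\,[c\cdot x(t)-d(t)]=\sum_i\lambda_ig(\xi_i)-\min g\le3n+C\sqrt n\,\big(N+\max_i\ell(\xi_i)\big).$$
By (10) and Proposition (3.3.1), $E\max_i\ell(\xi_i)\le C\,E\ell_0\le CN$. Since $N\le n$, (b) follows.

(Q.E.D.)

## 4. Implementation

### 4.1 Initialization

Step 0 can be carried out by the same pivot rule, imposing the equations one at a time. Let $A_k$ be the $k$-th row of $A$.

**Algorithm (4.1.1).**

Step 0. Take the column of least height as the basis. It is optimal for M$(0)$ when no equation is imposed. Set $k=1$.

Step 1. Choose the sign so that the current solution has $\pm(A_kx-b_k)>0$. Starting from $t=0$, perform Steps 1 and 2 of Algorithm (2.2) with the first $k-1$ equations and the objective $\pm(A_kx-b_k)$. Stop at the pivot that would make this objective negative.

Step 2. Add the entering column to the basis without removing any column. If $k=m$, stop. Otherwise increase $k$ by one and go to Step 1.

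*Justification of the algorithm.* The edge traversed by the last pivot contains a point with $A_kx=b_k$. So the enlarged basis is feasible for the first $k$ equations. All its columns have reduced cost zero, and no column has negative reduced cost. If the term $\pm t(A_kx-b_k)$ is read as a multiplier term for the $k$-th equation, these are the optimality conditions for M$(0)$ with $k$ equations.

(Q.E.D.)

Let $\rho>0$ be such that $b\pm\rho e_k\in A(K)$ for every coordinate vector $e_k$. Let $R$ be the largest of the ranges $\max_KA_kx-\min_KA_kx$.

**Theorem (4.1.2).** Let (CP) satisfy the assumptions of Section 1, with $m\ge1$, and let $0<\epsilon\le\Omega$. Algorithms (4.1.1) and (2.2), restarted upon failure, find a feasible $x$ and a dual bound $d$ with $c\cdot x-d\le\epsilon$. The expected total number of pivots is
$$O\Big(m^6\sqrt n\,\log\frac{nR}\rho+m^5\sqrt n\,\log\frac{n\Omega}\epsilon\Big).$$

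*Proof.* Let $C$ be the constant of Theorem (2.3)(b). Cut off each stage of Algorithm (4.1.1) at $T_1=8Cn^{5/2}/\rho$, and run Algorithm (2.2) to $T_2=4Cn^{3/2}/\epsilon$. A trial fails if some stage is cut off, or if the final gap exceeds $\epsilon$.

Each stage follows an initial part of the parametric path of one of $2m$ fixed problems, indexed by $k$ and the sign. Theorem (2.3) applies to each of them, since an additive constant in the objective is immaterial. Each has optimal value at most $-\rho$. So a stage can be cut off only if the gap of its problem at $T_1$ is at least $\rho$. By Markov's inequality, this happens for at least one of the $2m$ problems with probability at most $2m/(8n)\le1/4$.

The final gap exceeds $\epsilon$ with probability at most $1/4$. Independent trials therefore succeed with probability at least $1/2$, and the expected total number of pivots is at most twice that of one trial. The latter is bounded by summing Theorem (2.3)(a) over the $2m+1$ problems.

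(Q.E.D.)

**Corollary (4.1.3).** Suppose the uniform points of Definition (2.1) are drawn from $Y=\{(Ax,c\cdot x):x\in K\}$, each being represented by some preimage in $K$. Then Theorem (4.1.2) holds with $n$ replaced by $m+1$.

*Proof.* Apply the theorem to the body $Y\subset R^{m+1}$. The numbers $\rho$, $R$ and $\Omega$ are unchanged.

(Q.E.D.)

The number of pivots can thus be made independent of $n$, although sampling from $Y$ is usually harder than sampling from $K$.

### 4.2 Algorithm for Finding the Entering Column

Only a few columns need to be generated. We count each of the following operations as one oracle call:

- minimizing a linear function over $K$;
- drawing a point of $K$ with density proportional to $e^{a\cdot x}$;
- evaluating $\int_Ke^{a_0+a\cdot x}dx$;
- finding where this convex function of $(a_0,a)$ first reaches a given level along a given segment.

Consider a region $\{h<z+\pi\cdot y-t\gamma\}$ with total intensity $\Lambda$. To *reveal* it, draw a Poisson number, with mean $\Lambda$, of independent candidates. Each candidate has its three points distributed according to $P$, and its height lies below $z+\pi\cdot y-t\gamma$ by an exponential amount of mean one. Discard the candidates that fall in regions revealed earlier, and store the others. A Poisson process is independent on disjoint sets, so this produces the columns with exactly the right law. The column of least height is drawn directly, and the region below its height counts as revealed.

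For the current basis, let $S(t)$ be the region of negative reduced cost and $\Lambda(t)$ its intensity. The function $\Lambda(t)$ is convex, being an integral of exponentials of affine functions of $t$. Let $t'$ be the current parameter value.

**Algorithm (4.2.1).**

Step 0. Set $i=1$.

Step 1. Let $\tau_i$ be the first $t>t'$ with $\Lambda(t)=2^i\Lambda(t')$, or $T$ if there is none before $T$. Reveal $S(\tau_i)$.

Step 2. If $S(\tau_i)$ contains columns, return the one whose reduced cost vanishes first. If it contains none and $\tau_i=T$, report that the basis is optimal up to $T$. Otherwise increase $i$ by one and go to Step 1.

**Proposition (4.2.2).** Algorithm (4.2.1) carries out Step 1 of Algorithm (2.2). Over $[0,T]$ it makes an expected $O(N(1+E\nu(T)))$ oracle calls.

*Proof.* Reduced costs are affine in $t$. Hence $S(\tau_i)$ contains every column whose reduced cost turns negative between $t'$ and $\tau_i$, and the answer is correct.

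Let $t''$ be the next pivot time, or $T$ if there is none. Suppose $I$ rounds are made, and put $\tau_0=t'$. Then $\tau_{I-1}\le t''$, and by convexity
$$2^{I-1}\Lambda(t')\le\max\{\Lambda(t'),\Lambda(t'')\}.$$
So the intensities revealed add up to at most $4(\Lambda(t')+\Lambda(t''))$, and $I\le1+|\log_2\Lambda(t')|+|\log_2\Lambda(t'')|$. The expected number of candidates equals the expected total intensity revealed. Sum along the path, using (4) with $G(\Lambda)=1+\Lambda+|\log\Lambda|$ at the pivots, and Proposition (3.2.1)(a) at $0$ and $T$.

(Q.E.D.)

## 5. Piecewise Quadratic Programs

### 5.1 Exact Solution

The problem of [18] is to minimize $F(x)=\sum_{j=1}^nf_j(x_j)$ subject to $Ax=b$ and $c^-\le x\le c^+$, where each $f_j$ is convex and piecewise quadratic. A choice of one piece for each variable gives a quadratic program on a small box. Let $L$ be the largest binary input length of these programs.

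As in [18], a feasible point is *quasioptimal* if it is optimal once the variables that lie at breakpoints are fixed there. From any feasible point, a quasioptimal one of no greater cost is reached by the following *active-set pass*, which is in substance Algorithm (3.2.4) of [18].

Fix the variables that lie at breakpoints. On the resulting affine set, move toward a minimizer of the current quadratic, or along a descent ray if it has no minimizer. If another variable reaches a breakpoint, stop the move there and repeat. Every repetition fixes at least one more variable.

**Theorem (5.1.1).** Suppose that the data are rational, the bounds are finite with $c^-<c^+$, and $1\le m\le n$. Then an expected $O(m^6\sqrt n\,L)$ pivots, followed by one active-set pass, find an exact optimal solution or show that the problem is infeasible.

*Proof.* Replace the equations by $Ax+a=b$, where $|a_i|\le R_0$ and $a_i$ has cost $M|a_i|$. Here $R_0$ and $M$ are integers of magnitude $2^{O(L)}$. We choose $R_0\ge1+\|b-Ax\|_\infty$ for all $x$ in the box.

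If the original problem is feasible, its multipliers solve a system that bounds each component of $A^T\pi$ by one-sided derivatives at an optimum. These bounds are infinite or of magnitude $2^{O(L)}$. By Cramer's rule, some multiplier has magnitude $2^{O(L)}$. We take $M$ larger than this bound. Every optimal solution of the enlarged problem then has $a=0$, unless the original problem is infeasible. So it suffices to solve the enlarged problem.

A quasioptimal value of the enlarged problem is the minimum of the quadratic of one box over an affine set. The corresponding linear optimality system has a solution with a common denominator at most $2^{O(L)}$, since the integers $M$ and $R_0$ occur only on its right side. Quasioptimal values therefore have denominators at most $2^{O(L)}$. Any two distinct ones differ by more than some $\epsilon=2^{-O(L)}$. The optimal value is one of them.

For each of the $n+m$ variables, take the epigraph of its cost function, cut off one unit above the maximum. Let $K\subset R^{2(n+m)}$ be the product of these sets, and minimize the sum of the vertical coordinates. This is a problem (CP) with $\rho=1$ and $R,\Omega\le2^{O(L)}$. Theorem (4.1.2) gives a point within $\epsilon$ of the optimal value in an expected $O(m^6\sqrt n\,L)$ pivots. The active-set pass turns it into a quasioptimal point within $\epsilon$ of the optimal value, and such a point is optimal.

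(Q.E.D.)

Because $K$ is a product, the integrals and samples of Section 4.2 split here into planar ones.

### 5.2 Comparison with Multi-piece Line Search

The algorithm of [18] admits no such bound, however its descent column is selected. Let $k\ge1$, and take three variables with $x_3=x_1-x_2$. Define
$$b_{k+1}=-k,\qquad a_j=b_{j+1}+j,\qquad b_j=a_j+j\qquad(j=k,\dots,1).$$
Let $f_1$ and $f_2$ be piecewise linear, with breakpoints $a_j$ and $b_j$ respectively, and with subdifferential $[-j-\frac12,-j+\frac12]$ at the breakpoint of index $j$. Let $f_3$ have slope $j$ on $[j-\frac12,j+\frac12]$ for $|j|\le k$. Continue all three functions linearly to the bounds $\pm10k^2$.

Start from $(x_1,x_2)=(a_k,b_{k+1})$ with $x_3$ basic. At $(a_j,b_{j+1})$, the only descent direction in the tableau increases $x_2$, and the unique minimizer on that line is $(a_j,b_j)$. There the only descent direction increases $x_1$, and for $j\ge2$ the unique minimizer is $(a_{j-1},b_j)$. At all these points $x_3$ is an integer and hence not a breakpoint. So each point is quasioptimal and the tableau never changes.

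At least $2k-1$ line searches are therefore made. Since $L=O(\log k)$, Theorem (5.1.1) needs only $O(\log k)$ expected pivots on the same problem.

### 5.3 Conclusions

With random columns and the parametric rule, the simplex method solves a bounded, strictly feasible convex program in an expected number of pivots that is polynomial in the number of equations and logarithmic in the accuracy and the condition number. For PQP the bound depends on the pieces only through the length of their coefficients. This gives a worst-case counterpart to the behavior observed in [18].

The algorithm chooses its own columns. It therefore does not give a polynomial pivot rule on a prescribed polytope, and it does not bear on the polynomial Hirsch conjecture. We have also assumed exact oracles and have not analyzed the effect of rounding or approximate sampling.
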